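Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Step Size Condition for Finite Convergence of Accelerated Proximal Point Algorithms

We determine the step sizes $c_k$ for which Güler's accelerated proximal point algorithm reaches a minimizer in finitely many iterations, for every convex function on $\mathbb R^n$ with a sharp minimum and every starting point. With $\gamma_k=\sum_{j\le k}\sqrt{c_j}$, the necessary and sufficient condition is $\sum c_k\gamma_k^2=\infty$. For a Bregman version with a strongly convex kernel having a Lipschitz gradient, this condition is sufficient. It is also necessary if the kernel has a Lipschitz Hessian on some ball. For the quadratic kernel and a damping parameter $r\ge2$, the exact condition is $\sum c_k\gamma_k^{2(r+1)/3}=\infty$. In that setting, with a constant step and momentum $(k-1)/(k+r)$, the worst-case number of iterations has exact order $K^{(r+4)/(2r+5)}$. Here $K\ge1$ is the initial distance to the solution set divided by the product of the step and the sharpness modulus.

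## 1. Introduction

Güler's algorithm [1] converges in value as soon as $\sum\sqrt{c_k}=\infty$, whereas the classical proximal point algorithm needs $\sum c_k=\infty$. Hamdi, Noor, and Mukheimer [2] emphasize this gain for a Bregman extension of the method. They also state that the extension terminates at sharp minima when the steps are bounded [2, Theorem 4.6]. For the classical algorithm, convergence in value and termination at sharp minima require the same condition on the steps. We ask which condition governs termination after acceleration.

The answer is a third series, $\sum c_k\gamma_k^2$. For $c_k=k^{-\beta}$, the classical algorithm always terminates at sharp minima if and only if $\beta\le1$. Güler's algorithm does so if and only if $\beta\le3/2$, although its values converge for all $\beta\le2$. In particular, boundedness of the steps does not suffice. For the quadratic kernel, we also find the exact condition under stronger damping, with matching upper and lower bounds on the number of iterations.

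## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be closed, proper, and convex. We consider

$$f_*:=\min\{f(x):x\in\mathbb R^n\},\tag{2.1}$$

and assume that the solution set $X^*$ is nonempty. We write $P$ for the Euclidean projection onto $X^*$ and $\rho(x,X^*)=\|x-Px\|$.

A *kernel* is a differentiable, strongly convex function $h:\mathbb R^n\to\mathbb R$ such that $\nabla h$ and its inverse $\nabla h^*$ are Lipschitz, with constants $L$ and $L^*$. We set $\kappa=LL^*\ge1$ and

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

The *quadratic kernel* is $h=\frac12\|\cdot\|^2$, with $L=L^*=1$. We use the standard relations below, in which $\Delta=\nabla h(x)-\nabla h(y)$:

$$\langle\Delta,x-y\rangle\ge\frac{\|\Delta\|^2}{L},\qquad D_h(x,y)\le\frac{L^*}{2}\|\Delta\|^2,\qquad D_h(x,y)\le\frac L2\|x-y\|^2,\tag{2.2}$$

$$\langle\Delta,x-z\rangle=D_h(z,x)-D_h(z,y)+D_h(x,y).\tag{2.3}$$

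*Definition 2.1.* The function $f$ has a *sharp minimum* with modulus $\tau>0$ if $f(x)-f_*\ge\tau\rho(x,X^*)$ for all $x$.

In that case, for $x\notin X^*$ and $g\in\partial f(x)$,

$$\langle g,x-Px\rangle\ge f(x)-f_*\ge\tau\|x-Px\|,\qquad\text{so}\qquad\|g\|\ge\tau.\tag{2.4}$$

*Definition 2.2.* An algorithm on $\mathbb R^n$ with fixed parameters has the *finite convergence property* if, for every $f$ with a sharp minimum and every $x_0\in\operatorname{dom}f$, some iterate belongs to $X^*$.

Finite convergence of unaccelerated methods is studied by Ferris [3] and, for Bregman kernels, by Kiwiel [4]. By (2.4), a classical proximal step that does not land in $X^*$ lowers the distance to $X^*$ by at least $c_k\tau$, with equality for $f(x)=\tau|x|$. The classical algorithm therefore has the finite convergence property exactly when $\sum c_k=\infty$.

For accelerated methods, the closest results concern small subgradients. With constant steps, the smallest of the first $N$ subgradient norms is $\mathcal O(N^{-3/2})$; see Monteiro and Svaiter [5] and, for gradient methods, [6, 7]. Du [8] proves that the bound of [6] is exact on smooth convex functions. Together with (2.4), estimates of this kind give termination in $\mathcal O(K^{2/3})$ iterations, and our Theorem 4.1(a) is obtained in this way. To our knowledge, the necessary conditions, the lower bounds for termination, and the improved bounds for $r>2$ are new.

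Two ideas in the proofs come from elsewhere. The exponent $2(r+1)/3$, obtained by adding a position–velocity term to the energy, is familiar from convergence rates for Nesterov's dynamics [9, 10]; see [11] for nonunique minimizers. Our counterexamples use a phase-space volume argument, of the kind used to show that collisions are rare in celestial mechanics [12].

Section 3 describes the algorithm. Section 4 states and proves the main results, and Section 5 draws consequences for particular step sizes.

## 3. The Accelerated Algorithm

Fix a kernel $h$, positive steps $c_1,c_2,\dots$, and numbers $r\ge2$ and $t_0\ge0$. Put $s_k=\sqrt{c_k/\kappa}$.

*Algorithm 3.1.* (i) Take $x_0\in\operatorname{dom}f$ and $v_0=x_0$.

(ii) Independently of $f$ and $x_0$, choose $\alpha_k\in(0,1]$ so that $t_k:=s_k/\alpha_k$ satisfies

$$(1-\alpha_k)^{1/r}\le\frac{t_{k-1}}{t_k}\le1-\frac{\alpha_k}{r}.\tag{3.1}$$

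(iii) For $k\ge1$, compute

$$\begin{aligned}
y_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\\
x_k&=\arg\min_x\{f(x)+c_k^{-1}D_h(x,y_k)\},\\
g_k&=c_k^{-1}(\nabla h(y_k)-\nabla h(x_k)),\\
v_k&=\nabla h^*(\nabla h(v_{k-1})-s_kt_kg_k).
\end{aligned}\tag{3.2}$$

The point $x_k$ is characterized by $g_k\in\partial f(x_k)$. Equality on the left of (3.1) can always be arranged by solving $t_k(1-(t_{k-1}/t_k)^r)=s_k$.

*Remark 3.2.* (a) Take $r=2$, $t_0>0$, equality on the left of (3.1), and $A_k=t_k^{-2}$. Then

$$A_k=(1-\alpha_k)A_{k-1},\qquad\alpha_k^2=(1-\alpha_k)A_{k-1}c_k/(LL^*),$$

which is the parameter rule of [2]. For the quadratic kernel, $v_k=v_{k-1}+(x_k-y_k)/\alpha_k$. We then recover both Güler's first algorithm [1] and [2, Algorithm 4.1].

(b) For other kernels, the update printed in [2] adds the primal vector $(x_k-y_k)/\alpha_k$ to $\nabla h(v_{k-1})$. We use the subgradient update that comes from estimate sequences, as in [13]. Our results for nonquadratic kernels concern (3.2).

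(c) For the quadratic kernel and $c_k=c$, take $\alpha_k=r/(k+r-1)$ and $t_0=\sqrt c\,(r-1)/r$. This gives equality on the right of (3.1) and the momentum of Chambolle and Dossal [14]:

$$y_{k+1}=x_k+\frac{k-1}{k+r}(x_k-x_{k-1}).$$

Write $\theta_k=t_{k-1}/t_k$. The binomial series gives $(1-\alpha)^{1/r}\ge\max\{1-\alpha,\ 1-\alpha/r-\alpha^2\}$ on $[0,1]$. Hence

$$\frac{s_k}{r}\le t_k-t_{k-1}\le s_k,\qquad1-\frac{\alpha_k}{r}-\alpha_k^2\le\theta_k\le1-\frac{\alpha_k}{r}.\tag{3.3}$$

In particular, $t_k/\gamma_k$ stays between two positive constants.

Let $W_k=f(x_k)-f_*$, let $z$ minimize $D_h(\cdot,x_0)$ on $X^*$, and put

$$E_k=t_k^2W_k+D_h(z,v_k),\qquad R^2=2(1-\alpha_1)t_1^2W_0+2D_h(z,x_0).$$

For the quadratic kernel and $\alpha_1=1$, we have $R=\rho(x_0,X^*)$. The next lemma is the usual energy estimate with its subgradient term retained, as in [5].

**Lemma 3.3.** *Each step (3.2), from any state $(x_{k-1},v_{k-1})$ with $x_{k-1}\in\operatorname{dom}f$, satisfies $E_k\le E_{k-1}$. Moreover, Algorithm 3.1 satisfies*

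$$E_N+\frac1{2L}\sum_{k=1}^Nc_kt_k^2\|g_k\|^2\le\frac{R^2}{2}\qquad(N\ge1).\tag{3.4}$$

*Proof.* The subgradient inequalities at $x_{k-1}$ and $z$ give

$$W_k\le(1-\alpha_k)W_{k-1}+\langle g_k,x_k-y_k\rangle+\alpha_k\langle g_k,v_{k-1}-z\rangle.$$

By (2.2), $\langle g_k,x_k-y_k\rangle\le-c_k\|g_k\|^2/L$. Since $\alpha_kt_k^2=s_kt_k$ and $L^*s_k^2=c_k/L$, relations (2.2) and (2.3) give

$$\alpha_kt_k^2\langle g_k,v_{k-1}-z\rangle\le D_h(z,v_{k-1})-D_h(z,v_k)+\frac{c_kt_k^2}{2L}\|g_k\|^2.$$

Therefore

$$E_k+\frac{c_kt_k^2}{2L}\|g_k\|^2\le(1-\alpha_k)t_k^2W_{k-1}+D_h(z,v_{k-1}).$$

The right side is at most $E_{k-1}$, because $1-\alpha_k\le\theta_k^r\le\theta_k^2$. For $k=1$ it equals $R^2/2$. Summation gives (3.4). □

## 4. Main Result

### 4.1. Statements

Throughout, $n\ge1$ is arbitrary, and the steps need not be monotone or bounded. Set

$$m=\frac{2(r+1)}3\ge2,\qquad S_N=\sum_{k=1}^Nc_kt_k^m\quad(1\le N\le\infty).$$

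**Theorem 4.1.** *Consider Algorithm 3.1 with $r=2$ and any kernel $h$.*

(a) *If $\sum c_k\gamma_k^2=\infty$, it has the finite convergence property.*

(b) *Suppose that $\sum c_k\gamma_k^2<\infty$ and that $h$ has a Lipschitz Hessian on some open ball. Then there are a starting point and a finite polyhedral function with a unique, sharp minimizer such that no iterate is a minimizer.*

**Theorem 4.2.** *Consider Algorithm 3.1 with the quadratic kernel and $r\ge2$. There is a constant $C$, depending only on $r$, with the following properties.*

(a) *If $f$ has a sharp minimum with modulus $\tau$ and $x_1,\dots,x_N\notin X^*$, then*

$$S_N^{2/(m+2)}\le C\,(R/\tau+t_0^2).\tag{4.1}$$

(b) *Let $N\le\infty$ and $S_N<\infty$. There are a starting point and a finite polyhedral function with a unique, sharp minimizer such that $x_k\notin X^*$ for all $k\le N$, and*

$$R/\tau\le C\,\bigl(S_N^{2/(m+2)}+t_0^2\bigr).\tag{4.2}$$

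*Consequently, the finite convergence property holds if and only if*

$$\sum_{k=1}^\infty c_k\gamma_k^{2(r+1)/3}=\infty.\tag{4.3}$$

The last assertion follows from (a) and (b), since (4.3) is equivalent to $S_\infty=\infty$.

### 4.2. Finite Convergence

*Proof of Theorem 4.1(a).* By (2.4) and (3.4),

$$\sum_{k\ge1:\ x_k\notin X^*}c_kt_k^2\le LR^2/\tau^2.\tag{4.4}$$

The series over all $k$ diverges, so some $x_k$ belongs to $X^*$. □

For $r>2$ we need a faster decay of the energy. The following lemma contains Theorem 4.2(a).

**Lemma 4.3.** *Let $h$ be the quadratic kernel, let $f$ have a sharp minimum with modulus $\tau$, and put $\Lambda=R/\tau+t_0^2$. If $x_1,\dots,x_N\notin X^*$, then*

$$S_N\le C\Lambda^{1+m/2},\qquad W_k+\frac{\|v_k-x_k\|^2}{2t_k^2}\le\frac{C\tau^2\Lambda^{1+m/2}}{t_k^m}\quad(1\le k\le N),\tag{4.5}$$

*where $C$ depends only on $r$.*

*Proof.* All constants below depend only on $r$. Divide points by $\tau\Lambda$, function values by $\tau^2\Lambda$, and $c_k,t_k^2$ by $\Lambda$. This preserves the iteration and reduces the proof to $\tau=\Lambda=1$. Thus $R\le1$, $t_0\le1$, and $\|g_k\|\ge1$ for $k\le N$. Define

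$$w_k=\frac{v_k-x_k}{t_k},\qquad d_k=x_k-Px_k,\qquad H_k=W_k+\frac12\|w_k\|^2,\qquad U_k=\frac{\langle d_k,w_k\rangle}{t_k}.$$

By (3.4), $\|v_k-z\|\le1$. Since $x_k=(1-\alpha_k)x_{k-1}+\alpha_kv_k$, also $\|x_k-z\|\le1$, so $\|w_k\|\le2/t_k$. Sharpness gives $\|d_k\|\le W_k$. Together with (3.4), these facts yield

$$\sum_{k\le N}c_kt_k^2\le1,\qquad\alpha_k\le\frac1{t_k^2},\qquad H_k\le\frac3{t_k^2},\qquad|U_k|\le\frac{2H_k}{t_k^2}.\tag{4.6}$$

Let $T\ge2$ be a large constant, fixed below. Let $i$ be the first index with $t_i\ge T$, or $i=N$ if there is none up to $N$. By (3.3) and (4.6), $t_i\le T+1$. Since $m\ge2$, (4.6) bounds $S_i$ and $t_k^mH_k$ for $k\le i$.

Now fix $i<k\le N$, and omit the index $k$ from $\alpha,\theta,s,t,c,g$. With $u=(x_k-x_{k-1})/s$, the iteration reads

$$u=\theta w_{k-1}-sg,\qquad w_k=(1-\alpha)u.\tag{4.7}$$

We have $W_k\le W_{k-1}+s\langle g,u\rangle$. Expanding $\|u+sg\|^2$ then gives

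$$W_k+\frac12\|u\|^2+\frac c2\|g\|^2\le W_{k-1}+\frac{\theta^2}2\|w_{k-1}\|^2.\tag{4.8}$$

In particular, $H_k\le H_{k-1}$, and both $\|u\|$ and $\|w_{k-1}\|$ are $\mathcal O(1/t)$.

Put $e=c\|g\|^2/t^2$. Since $\alpha=s/t$ and $\|g\|\ge1$, we have $\alpha^2H_{k-1}=\mathcal O(e)$ and $\|u-w_{k-1}\|=\mathcal O(s\|g\|)$. Hence $\alpha\|w_{k-1}\|^2$ and $\alpha\|u\|\|w_{k-1}\|$ both equal $\alpha\|u\|^2+\mathcal O(e)$. From (3.3), (4.7), and (4.8),

$$H_k\le H_{k-1}-\frac c2\|g\|^2-\Bigl(1+\frac1r\Bigr)\alpha\|u\|^2+\mathcal O(e).\tag{4.9}$$

Next, $I-P$ is nonexpansive, so $\|d_k-d_{k-1}\|\le s\|u\|$. Also $\langle g,d_k\rangle\ge W_k$. Taking the inner product of the first identity in (4.7) with $d_k/t$ gives

$$\frac{U_k}{1-\alpha}\le\theta^2U_{k-1}+\alpha\|u\|\|w_{k-1}\|-\alpha W_k.$$

By the last bound in (4.6),

$$U_k\le U_{k-1}+\alpha\|u\|^2-\alpha W_k+\mathcal O\bigl(e+\alpha H_{k-1}/t^2\bigr).\tag{4.10}$$

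Let $\lambda=m/r=\frac23(1+1/r)\le1$ and $G_k=H_k+\lambda U_k$. For indices $j\ge i$, (4.6) gives $|G_j-H_j|\le2H_j/t_j^2\le H_j/2$. Add $\lambda$ times (4.10) to (4.9). Since $1+1/r-\lambda=\lambda/2$, the terms of first order in $\alpha$ combine into

$$-\lambda\alpha\bigl(W_k+\tfrac12\|u\|^2\bigr)\le-\lambda\alpha H_k.$$

For large $T$, the term $\mathcal O(e)$ is at most $c\|g\|^2/4$. We obtain

$$(1+\lambda\alpha)G_k+\frac c4\le\Bigl(1+\frac{C\alpha}{t^2}\Bigr)G_{k-1}.$$

By (3.3) and Bernoulli's inequality, $\theta^m(1+\lambda\alpha)\ge1-C\alpha^2\ge1-C\alpha/t^2$. Multiply the last display by $t_{k-1}^m=\theta^mt^m$. After enlarging $T$ and $C$ if necessary,

$$t_k^mG_k+\frac18c_kt_k^m\le\Bigl(1+\frac{C\alpha_k}{t_k^2}\Bigr)t_{k-1}^mG_{k-1}.\tag{4.11}$$

Finally,

$$\sum_{k>i}\frac{\alpha_k}{t_k^2}\le r\sum_{k>i}\frac{t_k-t_{k-1}}{t_k^3}\le\frac r{2T^2}.$$

Iterating (4.11) therefore bounds $t_k^mG_k$ and $S_N-S_i$ by constants. This proves (4.5). □

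### 4.3. Failure of Finite Convergence

On the function $\|x\|_1$, an iterate can land on the minimizer only if the preceding state lies in a thin slab. We show that the $k$th slab captures a set of initial states of volume $\mathcal O(c_kt_k^m)$. The initialization $v_0=x_0$ provides only a null set of states, so we first add one affine piece to the objective to reach an open set.

*Proof of Theorems 4.1(b) and 4.2(b).* We treat both statements together, with $N=\infty$ in Theorem 4.1. Constants may depend on $n,r,\kappa$. In Theorem 4.2, the dependence on $n$ is then removed as follows: take the example for $n=1$, add the absolute values of the other coordinates, and start those coordinates at zero.

We choose, in this order, a large number $\ell$, a small number $\varepsilon\le1/2$, and a small number $\delta$. The first two depend only on $n,r,\kappa$.

*Step 1: normalization.* Replacing $(f,c_k,t_k^2)$ by $(\Lambda f,c_k/\Lambda,t_k^2/\Lambda)$ changes neither the iterates nor $R$. Taking $\Lambda=\varepsilon^{-2}(S_N^{2/(m+2)}+t_0^2)$, we may assume

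$$t_0\le\varepsilon,\qquad S_N\le\varepsilon^{m+2}.\tag{4.12}$$

To prove (4.2), it now suffices to obtain $\tau=1$ and $R\le C$. Since $s_k\le t_k$ and $s_k^2\le c_k$, (4.12) implies

$$s_k\le\varepsilon,\qquad s_kt_k\le1,\qquad s_kt_k^{m/2}\le1\qquad(k\le N).\tag{4.13}$$

In Theorem 4.1, let $\bar z$ be the center of the given ball and $M=\nabla^2h(\bar z)^{-1/2}$. Replace $h$ and $f$ by

$$h_\delta(x)=\delta^{-2}D_h(\bar z+\delta Mx,\bar z),\qquad\delta^{-2}f(\bar z+\delta Mx),$$

keeping the numbers $\kappa,\alpha_k,t_k$. This is an affine change of variables in (3.2). It preserves sharpness, polyhedrality, and the inequality $E_k\le E_{k-1}$. Both $\nabla h_\delta$ and its inverse are $\kappa$-Lipschitz and vanish at $0$. As $\delta\to0$, on each fixed ball $\nabla^2h_\delta\to I$ uniformly, and the Lipschitz constant of $\nabla^2h_\delta$ tends to zero. We write $h$ for $h_\delta$. In Theorem 4.2 no such change is needed.

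Let $f_0(x)=\|x\|_1$. Its subgradients have norm at most $\sqrt n$, so a step on $f_0$ satisfies $\|x_k-y_k\|\le\kappa\sqrt n\,c_k$. Since $c_k/\alpha_k=\kappa s_kt_k\le\kappa$, we can write

$$x_k=(1-\alpha_k)x_{k-1}+\alpha_k\hat v_k,\qquad\|\hat v_k-v_{k-1}\|\le\kappa^2\sqrt n.\tag{4.14}$$

Suppose first that $t_k<1$ for all $k\le N$. Then $\sum_{k\le N}s_kt_k\le r$. On $f_0$ we get $\|v_k-x_0\|\le\kappa r\sqrt n$, and (4.14) gives $\|x_k-x_0\|\le C$. Any starting point of norm $C+1$ is then an example.

Otherwise, let $i\le N$ be the first index with $t_i\ge1$. Then $t_i\le1+\varepsilon$.

*Step 2: reaching an open set of states.* Let $\mathbf e_1$ be the first coordinate vector, and put

$$Q=\{(x,v):\|x-\ell\mathbf e_1\|\le1,\ \|v\|\le1\}.$$

Start at time $i$ from $(x_i,v_i)\in Q$ and run (3.2) on $f_0$. The energy relative to $z=0$ is at most $C\ell$. Hence all later $v_k$ and $\hat v_k$ lie in a ball $\mathcal B$ about $0$ of radius $C_1\sqrt\ell$, where $C_1$ depends only on $n,\kappa$. By (4.14),

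$$x_k,\ y_k\in\operatorname{conv}(\{x_i\}\cup\mathcal B)\qquad(i<k\le N).\tag{4.15}$$

We claim that this run is the continuation of a run of Algorithm 3.1 on a function

$$f=\max\{f_0,a\},\qquad a(x)=\|x_i\|_1+\langle p,x-x_i\rangle.\tag{4.16}$$

It suffices to find $x_0,p$ such that $i$ steps with the constant subgradient $p$ lead to $(x_i,v_i)$, and

$$a(x_k)>f_0(x_k)\quad(0\le k<i),\qquad\langle p,b-x_i\rangle<-\|b-x_i\|_1\quad(b\in\mathcal B).\tag{4.17}$$

Indeed, the first condition and $a(x_i)=f_0(x_i)$ give $p\in\partial f(x_k)$ and $f(x_k)>0$ for $k\le i$. The second gives $a\le f_0$ on the set in (4.15), so $\partial f_0(x_k)\subset\partial f(x_k)$ for $k>i$. It also gives $f(0)=0$. Thus $X^*=\{0\}$, and $f$ has sharpness modulus $1$.

Suppose first that $\nabla h$ is the identity, with the given value of $\kappa$. Steps with constant subgradient $p$ give $x_k=x_0-\xi_kp$ and $v_k=x_k-\eta_kp$, where $\xi_0=\eta_0=0$ and

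$$\eta_k=(1-\alpha_k)\eta_{k-1}+\alpha_kt_k^2(1-\kappa\alpha_k),$$

$$\xi_k-\xi_{k-1}=\alpha_k\eta_{k-1}+c_k,\qquad\xi_k+\eta_k=\sum_{j\le k}s_jt_j.$$

Put $\zeta_k=\eta_k-rt_k^2/(r+2)$. By (3.3) and (4.13), for $k\le i$,

$$\zeta_k=(1-\alpha_k)\zeta_{k-1}+\mathcal O(\alpha_k^2t_k^2)=(1-\alpha_k)\zeta_{k-1}+\alpha_k\mathcal O(\varepsilon).$$

Since $|\zeta_0|\le\varepsilon^2$, induction gives $\zeta_k=\mathcal O(\varepsilon)$. Moreover, $t_j^2-t_{j-1}^2=2s_jt_j/r+\mathcal O(s_j^2)$ and $\sum_{j\le i}s_j^2\le2r\varepsilon$. Therefore

$$\eta_k=\frac r{r+2}t_k^2+\mathcal O(\varepsilon),\qquad\xi_k=\frac{r^2}{2(r+2)}t_k^2+\mathcal O(\varepsilon)\qquad(k\le i).\tag{4.18}$$

For small $\varepsilon$, this gives $1/3\le\eta_i\le2$. It also gives $\xi_k<\xi_i$ for all $k<i$. If $t_k\le1/2$, this is immediate from (4.18). If $t_k>1/2$, then $\eta_j>0$ for $k\le j\le i$, so $\xi_j$ increases strictly on that range.

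Take $p=(x_i-v_i)/\eta_i$ and $x_0=x_i+\xi_ip$. For $b\in\mathcal B$,

$$\eta_i\langle p,b-x_i\rangle=-\ell^2+\mathcal O(\ell^{3/2}),\qquad\|b-x_i\|_1=\mathcal O(\ell).$$

For $k<i$,

$$a(x_k)-f_0(x_k)\ge(\xi_i-\xi_k)(\|p\|^2-\|p\|_1).$$

Thus (4.17) holds once $\ell$ is large enough. With $\ell$ fixed, $\|x_0\|$ and $f(x_0)$ are bounded by constants, so $R\le C$.

Now consider $h_\delta$. The map $\Psi_\delta:(x_0,p)\mapsto(x_i,v_i)$ is continuous. As $\delta\to0$, it converges locally uniformly to the linear isomorphism $\Psi_0$ just computed, and the intermediate iterates converge likewise. Given $\sigma\in Q$, apply Brouwer's theorem to

$$\omega\mapsto\omega-\Psi_0^{-1}(\Psi_\delta(\omega)-\sigma)$$

on a small ball about $\Psi_0^{-1}\sigma$. This gives a solution of $\Psi_\delta(\omega)=\sigma$ that tends to $\Psi_0^{-1}\sigma$, uniformly on the compact set $Q$. The strict inequalities (4.17) therefore persist for small $\delta$. The claim is proved.

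*Step 3: most states avoid the minimizer.* Use the coordinates $(x,q)$ with $q=\nabla h(v)$. In these coordinates the volume of $Q$ is at least a positive constant. Call a state of $Q$ *regular up to $k$* if none of $x_{i+1},\dots,x_k$ has a zero coordinate. For such a state and $k\ge i$,

$$\|x_k\|\le Ct_k^{-m},\qquad\|q_k\|\le Ct_k^{1-m/2}.\tag{4.19}$$

In Theorem 4.1, where $m=2$, this follows from $E_k\le E_i$. In Theorem 4.2, it follows from Lemma 4.3 applied to (4.16).

Step $j$ of the iteration is the composition of two maps. The first,

$$(x,q)\mapsto\bigl((1-\alpha_j)x+\alpha_j\nabla h^*(q),\ q\bigr),$$

is injective and multiplies volume by $(1-\alpha_j)^n$. The second is

$$(y,q)\mapsto\bigl(\nabla h^*(\nabla h(y)-c_jg_j),\ q-s_jt_jg_j\bigr).$$

Restrict it to the points whose image $x_j$ has no zero coordinate. There $g_j=\operatorname{sign}x_j$ is locally constant and can be read from the image. The restricted map is therefore injective, with Jacobian determinant

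$$\frac{\det\nabla^2h(y_j)}{\det\nabla^2h(x_j)}\ge e^{-Cc_j}.$$

Here we used (4.15), and took $\delta$ so small that $\log\det\nabla^2h$ is $1$-Lipschitz on a ball containing all the sets in (4.15).

For $i<j\le N$ we have $\alpha_j\le1/2$ and, by (3.1), $\alpha_j\le r\log(t_j/t_{j-1})$. On this range, (4.12) gives $\sum\alpha_j^2\le\sum c_j\le1$. Since $1-\alpha\ge e^{-\alpha-\alpha^2}$ on $[0,1/2]$,

$$\prod_{j=i+1}^k(1-\alpha_j)^ne^{-Cc_j}\ge C^{-1}t_k^{-rn}.\tag{4.20}$$

Let $Z_k\subset Q$ be the set of states that are regular up to $k-1$ but not up to $k$. On $Z_k$, the map to $(y_k,q_{k-1})$ is injective, and it multiplies volume by at least the right side of (4.20). By (4.13), (4.19), and $t_k\le2t_{k-1}$, every point of the image satisfies

$$\|q_{k-1}\|\le Ct_k^{1-m/2},\qquad\|y_k\|\le Ct_k^{-m}+Cs_kt_k^{-m/2}\le Ct_k^{-m}.$$

Some coordinate of $x_k$ is zero, so the same coordinate of $y_k$ is at most $Cc_k$ in absolute value. The image thus has volume at most

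$$Cc_k\,t_k^{-m(n-1)}\,t_k^{n(1-m/2)}=Cc_kt_k^m\,t_k^{-rn},$$

because $3m/2=r+1$. Comparing with (4.20), we get $\operatorname{vol}Z_k\le Cc_kt_k^m$. Consequently,

$$\sum_{i<k\le N}\operatorname{vol}Z_k\le C\varepsilon^{m+2}\le\tfrac12\operatorname{vol}Q$$

for small $\varepsilon$. Every remaining state of $Q$ gives, through (4.16), a run with $x_k\ne0$ for all $k\le N$. □

*Remark 4.4.* For the quadratic kernel, the map $(x_0,p)\mapsto(x_i,v_i)$ in Step 2 is a linear isomorphism. The counterexamples (4.16) therefore fill a set of parameters $(x_0,p)$ of positive measure. For $n=1$, each objective is a maximum of three affine functions.

## 5. Step Sizes and Number of Iterations

**Corollary 5.1.** *Let $h$ be the quadratic kernel, $r\ge2$, and $c_k=k^{-\beta}$. Algorithm 3.1 has the finite convergence property if and only if*

$$\beta\le\frac{2r+5}{r+4}.$$

*For $r=2$, the threshold $3/2$ holds for every kernel with a Lipschitz Hessian on some open ball.*

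*Proof.* For $\beta<2$, the term $c_k\gamma_k^m$ has order $k^{-\beta+m(1-\beta/2)}$. Its series diverges exactly when $\beta\le(2m+2)/(m+2)=(2r+5)/(r+4)$. For $\beta\ge2$, $\gamma_k$ grows at most logarithmically, and the series converges. Apply Theorems 4.1 and 4.2. □

For example, the steps $c_k=k^{-7/4}$ are bounded and satisfy $\gamma_k\to\infty$, yet finite convergence fails for the quadratic kernel. Thus [2, Theorem 4.6] is false if "bounded" means bounded above. For steps bounded away from zero, (4.4) shows that all but finitely many iterates of Algorithm 3.1 are minimizers.

**Corollary 5.2.** *Let $h$ be the quadratic kernel, $r\ge2$, $c_k=c$, and $\alpha_1=1$. For $K\ge1$, let $N(K)$ be the largest value of $\min\{k\ge1:x_k\in X^*\}$ over all problems with a sharp minimum and $\rho(x_0,X^*)\le Kc\tau$. Then*

$$C^{-1}K^{(r+4)/(2r+5)}\le N(K)\le CK^{(r+4)/(2r+5)},$$

*where $C$ depends only on $r$.*

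*Proof.* Here $R=\rho(x_0,X^*)$, $t_0^2\le c$, and $k\sqrt c/r\le t_k\le k\sqrt c$ for $k\ge1$. Hence $S_N^{2/(m+2)}$ lies between constant multiples of $cN^{(2r+5)/(r+4)}$. The upper bound follows from (4.1). By (4.2), for each $N$ there is a problem with $\rho(x_0,X^*)/(c\tau)\le CN^{(2r+5)/(r+4)}$ that is not solved in $N$ iterations. This gives the lower bound. □

The exponent is $1$ for the classical algorithm and $2/3$ for $r=2$. It decreases to $1/2$ as $r\to\infty$.

For comparison, the condition $\gamma_k\to\infty$ does become sufficient if the algorithm is restarted. The argument below adapts the standard restart idea [15, 16] and requires no knowledge of $\tau$.

A *block of length $B$* is a run of Algorithm 3.1 with $r=2$ and $t_0=0$. It uses the next unused steps $c_k$ until the sum of their square roots is at least $B$. For $j=0,1,\dots$, *sweep $j$* starts at $x_0$ with a block of length $2^j\sqrt{c_1}$. Each further block starts at the last iterate and has half the preceding length. The sweep ends after the first block that contains a step with $c_k\ge B^2$, where $B$ is the length of that block.

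**Proposition 5.3.** *For every kernel, the restarted algorithm has the finite convergence property if $\gamma_k\to\infty$.*

*Proof.* Every block is finite. In a block that does not end its sweep, the square roots of the steps sum to less than $2B$. The lengths decrease geometrically, so $\gamma_k\to\infty$ forces every sweep to end.

Suppose that a block starts at distance $d\le\tau B^2/(8\kappa L)$ from $X^*$. For this block, $\alpha_1=1$ and $R^2\le Ld^2$. At its end, $t_k\ge B/(2\sqrt\kappa)$. By (3.4) and sharpness, the final distance is at most

$$\frac{2\kappa Ld^2}{\tau B^2}\le\frac d4.$$

The next block therefore satisfies the same hypothesis. If the block contains no minimizer, (4.4) gives, for each of its steps,

$$\frac{c_k^2}{\kappa}\le c_kt_k^2\le\frac{L^2d^2}{\tau^2}\le\frac{B^4}{64\kappa^2}.$$

Hence $c_k<B^2$, and the block does not end its sweep. For large $j$, the first block of sweep $j$ satisfies the hypothesis. Since that sweep ends, it contains a minimizer. □

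## 6. Conclusion

Güler's algorithm terminates at all sharp minima exactly when $\sum c_k\gamma_k^2=\infty$. This condition lies strictly between the classical condition $\sum c_k=\infty$ and the condition $\sum\sqrt{c_k}=\infty$ for convergence in value. For the quadratic kernel, the damping parameter $r\ge2$ replaces the exponent $2$ by $2(r+1)/3$. With constant steps, this determines the worst-case number of iterations up to a factor depending only on $r$.

Two questions about nonquadratic kernels remain open. We do not know whether the Hessian assumption in Theorem 4.1(b) can be removed, and we have not determined the exact condition for such kernels when $r>2$.
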